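# Duality for ε-variational inequalities via conditions on the operator

Claude

*Autonomous unpublished manuscript*

**MSC:** 58E35, 47H05, 49N15, 90C46

**Keywords:** ε-variational inequalities; perturbation theory; conjugate functions; monotone operators; regularity conditions

**Abstract.** Cioban and Csetnek proved that an ε-variational inequality and its conjugate dual are simultaneously solvable when the perturbation function satisfies a regularity condition. For ε > 0 and proper, convex, lower semicontinuous perturbation functions, we replace this condition by conditions on the operator. Suppose that the operator is upper semicontinuous on $\mathbb R^n$ with nonempty convex compact values. If it is monotone, duality holds for all perturbation functions and all ε > 0 if and only if the operator has no flat ray. Without monotonicity, it suffices that a connected set attached to one primal solution be bounded. In locally convex spaces the characterization holds for perturbation functions with a quasi-continuous dual marginal function. Under compactness and pseudomonotonicity hypotheses and a condition strictly weaker than regularity, we also find the optimal tolerance for which a boundary inequality makes the dual problem solvable. Examples show that ε = 0 must be excluded and that some condition on the perturbation function is needed in infinite dimensions.

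## 1. Introduction

Dual variational inequalities go back to Mosco [1]. Kum, Kim and Lee [2] treated approximate solutions in finite dimensions, and Cioban and Csetnek [3] placed both schemes within perturbation theory. Let $X,Y$ be real separated locally convex spaces, $F:X\rightrightarrows X^*$, $\Phi:X\times Y\to\overline{\mathbb R}$ and $\varepsilon\ge0$. In our notation, the two problems are

$$\begin{array}{ll}(\mathrm{VI})^\Phi_\varepsilon&\text{Find }\bar x\in X\text{ and }v\in F(\bar x)\text{ such that}\\&\langle v,x-\bar x\rangle\ge\Phi(\bar x,0)-\Phi(x,0)-\varepsilon\quad\forall x\in X,\\[4pt](\mathrm{DVI})^\Phi_\varepsilon&\text{Find }(\bar x^*,\bar y^*)\in\operatorname{dom}\Phi^*\text{ and }w\in F^{-1}(-\bar x^*)\text{ such that}\\&\langle w,x^*-\bar x^*\rangle\le\Phi^*(x^*,y^*)-\Phi^*(\bar x^*,\bar y^*)+\varepsilon\quad\forall(x^*,y^*)\in X^*\times Y^*.\end{array}$$

Throughout, a *perturbation function* is a proper, convex and lower semicontinuous $\Phi$ with $\Phi(\cdot,0)\not\equiv+\infty$. By the main results of [3], solvability of the dual problem implies that of the primal one, and the converse holds under a regularity condition on $\Phi$.

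The converse is obtained from the ε-subdifferential calculus, which attaches a multiplier to the given primal solution. Boţ and Grad [4] gave necessary and sufficient conditions for the formulae involved, so there is little room for improvement along this route. The calculus rules that need no regularity condition (cf. [5,6]) involve closures or limits, and do not provide the exact relation $-\bar x^*\in F(w)$.

In this paper we allow the primal solution to move along the graph of $F$. For operators with suitable continuity properties and nonempty convex weak\*-compact values, this gives the following results.

- If $X=\mathbb R^n$ and $F$ is monotone, the two problems are simultaneously solvable for every $\Phi$ and every $\varepsilon>0$ if and only if $F$ has no *flat ray*, that is, no ray $x_0+\mathbb R_+d$ on which $\langle F(\cdot),d\rangle$ is constant. No regularity condition is imposed. In locally convex spaces the same holds for those $\Phi$ for which $\inf_{y^*}\Phi^*(\cdot,y^*)$ is quasi-continuous (Theorem 3.5).
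- If $X=\mathbb R^n$, $\varepsilon>0$ and $(x_0,v_0)$ solves the primal problem, then the dual problem can fail to be solvable only if $x_0$ lies in an unbounded connected set on which $\min_{v\in F(x)}\langle v-v_0,x-x_0\rangle\le0$. Neither monotonicity nor regularity is assumed (Theorem 4.1).
- Suppose that $\langle v-v_0,x-x_0\rangle\ge\beta>0$ on the boundary of a convex neighbourhood of $x_0$. Under compactness, boundedness and pseudomonotonicity hypotheses, and a condition on $\Phi$ strictly weaker than those of [3], the dual problem is solvable for every tolerance $\delta>(\sqrt\varepsilon-\sqrt\beta)_+^2$. This threshold is optimal (Theorem 3.3 and Example 5.1).

In particular, we determine the monotone operators of this kind for which the regularity condition of [2] can be deleted when $\varepsilon>0$ (Corollary 4.3). Unlike [3], we do not cover arbitrary operators or $\varepsilon=0$. Lemma 3.4 and Example 5.1 show that neither is possible without regularity.

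The closest earlier results known to us concern strict feasibility. For monotone and stably pseudomonotone problems, a nonempty bounded solution set is related to the existence of strictly feasible points (cf. [7–9]). We borrow from this theory the idea of adding a small linear term to the problem. Boundary conditions and recession arguments are also classical in existence theory (cf. [10,11]). The additional ingredient here is a nonlinear rescaling of the Young–Fenchel gap, which controls the tolerance without monotonicity.

## 2. Preliminaries

For standard facts of convex analysis we refer to [12]. Unless the weak\* topology is mentioned, $X^*$ carries the Mackey topology $\tau(X^*,X)$. Its dual is then $X$, and for a reflexive Banach space $X$ this is the norm topology. We write $t_+=\max\{t,0\}$, and int, cl, bd, aff for interior, closure, boundary and affine hull. For a convex set $U$, $\operatorname{sqri}U$ consists of those $u\in U$ for which $\operatorname{cone}(U-u)$ is a closed linear subspace.

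The graph of $F$ is $G(F)$. The operator is *monotone* if $\langle v-v',x-x'\rangle\ge0$ for all $(x,v),(x',v')\in G(F)$. It has a *flat ray* if there are $x_0\in X$, $d\neq0$ and $c\in\mathbb R$ such that $\langle v,d\rangle=c$ for all $t\ge0$ and all $v\in F(x_0+td)$.

We call $F$ *admissible* on a convex set $D$ if the following hold.

**(F1)** The values of $F$ on $D$ are nonempty, convex and weak\*-compact, and the restriction of $F$ to each polytope in $D$ is upper semicontinuous into the weak\* topology.

**(F2)** If a net $(x_i)$ in $D$ converges weakly to $x\in D$, $v_i\in F(x_i)$ and $\limsup\langle v_i,x_i-x\rangle\le0$, then
$$\liminf\langle v_i,x_i-z\rangle\ge\min_{v\in F(x)}\langle v,x-z\rangle\quad\forall z\in D.$$

Condition (F2) is pseudomonotonicity in the sense of Brézis [13]. In finite dimensions, every upper semicontinuous operator with nonempty convex compact values is admissible, since $x\mapsto\min_{v\in F(x)}\langle v,x-z\rangle$ is lower semicontinuous.

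In any space, a monotone operator satisfying (F1) is admissible. Indeed, for $t\in(0,1)$, $z_t=x+t(z-x)$ and $w\in F(z_t)$, monotonicity gives
$$t\langle v_i,x_i-z\rangle\ge\langle w,x_i-z_t\rangle-(1-t)\langle v_i,x_i-x\rangle.$$
Hence $\liminf\langle v_i,x_i-z\rangle\ge\langle w,x-z\rangle$, and (F2) follows as $t\downarrow0$.

We use two classical results. Let $P$ be a nonempty compact convex set and $g$ a real function which is lower semicontinuous in its first variable and concave in its second.

- *Fan's inequality* [14]. If $g$ is defined on $P\times P$ and vanishes on the diagonal, then $\sup_z g(x,z)\le0$ for some $x\in P$.
- *The minimax theorem* (see [12]). If $g$ is defined on $P\times D$, with $D$ convex, and is convex in its first variable, then $\min_P\sup_D g=\sup_D\min_P g$.

The next lemma is a version of the existence theorems in [13,15]. We include its proof.

**Lemma 2.1.** *Let $F$ be admissible on a convex set $D$, let $x_0\in D$, and let $\psi:D\to\mathbb R$ be convex and weakly lower semicontinuous. Suppose that*
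$$S=\{x\in D:\ \langle v,x-x_0\rangle+\psi(x)\le\psi(x_0)\text{ for some }v\in F(x)\}$$
*lies in a weakly compact subset of $D$. Then there are $x\in D$ and $v\in F(x)$ such that $\langle v,x-z\rangle\le\psi(z)-\psi(x)$ for all $z\in D$.*

**Proof.** Let $P\subseteq D$ be a polytope containing $x_0$. Apply Fan's inequality on $P$ to
$$g(x,z)=\min_{v\in F(x)}\langle v,x-z\rangle+\psi(x)-\psi(z),$$
and then the minimax theorem. We obtain $x_P\in P$ and $v_P\in F(x_P)$ with $\langle v_P,x_P-z\rangle\le\psi(z)-\psi(x_P)$ for all $z\in P$. In particular $x_P\in S$.

Direct the polytopes by inclusion and pass to a subnet along which $x_P$ converges weakly to some $x\in D$. Then
$$\limsup\langle v_P,x_P-z\rangle\le\psi(z)-\psi(x)\quad\forall z\in D.$$
The choice $z=x$ shows that (F2) applies, so $g(x,z)\le0$ for all $z\in D$. The minimax theorem on $F(x)\times D$ now provides $v$. □

## 3. The general duality statements

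For a perturbation function $\Phi$ we put
$$\varphi=\Phi(\cdot,0),\qquad K=\operatorname{dom}\varphi,\qquad h=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*).$$
The function $h$ is convex and $h^*=\Phi^{**}(\cdot,0)=\varphi$. Hence $h$ is proper, $\varphi^*\le h$, and $\varphi^*$ is the lower semicontinuous hull of $h$.

We call $(x,v)\in G(F)$ a *primal ε-pair* if
$$\varphi(x)+\varphi^*(-v)+\langle v,x\rangle\le\varepsilon,\tag{1}$$
and a *dual ε-pair* if, for some $y^*\in Y^*$,
$$\varphi(x)+\Phi^*(-v,y^*)+\langle v,x\rangle\le\varepsilon.\tag{2}$$
Relation (1) says that $x$ and $v$ solve $(\mathrm{VI})^\Phi_\varepsilon$. Since $\Phi^{**}=\Phi$, relation (2) says that $(-v,y^*)$ and $w=x$ solve $(\mathrm{DVI})^\Phi_\varepsilon$. Every dual ε-pair is a primal ε-pair, which is the implication proved in [3] without regularity.

We consider two conditions on $\Phi$.

**(R)** There is $u_0\in\operatorname{dom}\varphi^*$ such that $h$ and $\varphi^*$ agree at $(1-\lambda)u+\lambda u_0$ for all $u\in\operatorname{dom}\varphi^*$ and $\lambda\in(0,1)$.

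**(Q)** The set $\operatorname{aff}\operatorname{dom}h$ is closed and of finite codimension, and the restriction of $h$ to it is bounded above near some point $u_0$.

Condition (Q) is quasi-continuity of $h$ in the sense of Joly and Laurent [16].

**Lemma 3.1.**

1. *If $X$ is finite dimensional, every perturbation function satisfies* (Q).
2. (Q) *implies* (R), *with the same $u_0$.*
3. *If $X$ is a reflexive Banach space, $Y$ is normed and $\operatorname{sqri}(\operatorname{dom}h)\ne\emptyset$, then* (R) *holds.*
4. *If solvability of $(\mathrm{VI})^\Phi_\varepsilon$ implies that of $(\mathrm{DVI})^\Phi_\varepsilon$ for all $F$ and all $\varepsilon>0$, then $h=\varphi^*$. In particular, each regularity condition of* [3] *implies* (R).

**Proof.** (1) Take $u_0$ in the relative interior of $\operatorname{dom}h$.

(2) Let $E=\operatorname{aff}\operatorname{dom}h$, and let $U$ be the interior of $\operatorname{dom}h$ in $E$. Then $u_0\in U$ and $h|_E$ is continuous on $U$, so $h=\varphi^*$ on $U$. As $\operatorname{dom}\varphi^*\subseteq\operatorname{cl}\operatorname{dom}h\subseteq E$, all the points named in (R) lie in $U$. The finite codimension was not used.

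(3) Take $u_0\in\operatorname{sqri}(\operatorname{dom}h)$ and put $W=\operatorname{cone}(\operatorname{dom}h-u_0)$. The multifunction
$$(y^*,r)\mapsto\{w\in W:\Phi^*(u_0+w,y^*)\le r\}$$
acts between Banach spaces and has a closed convex graph. Its range $\operatorname{dom}h-u_0$ is absorbing in $W$. By the Robinson–Ursescu theorem, it maps the unit ball around any preimage of $0$ onto a neighbourhood of $0$ in $W$. Thus $h$ is bounded above near $u_0$ in $u_0+W$, and the proof of (2) applies.

(4) Let $u\in\operatorname{dom}\varphi^*$ and $F\equiv\{-u\}$. A primal ε-pair exists for each $\varepsilon>0$, so (2) gives $h(u)\le\varphi^*(u)+\varepsilon$. □

Given a primal ε-pair $(x_0,v_0)$ and a point $u_0$ as in (R), we write
$$p(x)=\varphi(x)+\varphi^*(-v_0)+\langle v_0,x\rangle,\qquad \ell=u_0+v_0 .$$
Thus $p$ is convex and lower semicontinuous, $\operatorname{dom}p=K$, $p\ge0$ and $p(x_0)\le\varepsilon$. Both theorems of this section rest on the following construction.

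**Proposition 3.2.** *Assume* (R), *and let $(x_0,v_0)$ be a primal ε-pair, $\varepsilon\ge0$. Let $C$ be a closed convex neighbourhood of $x_0$ such that the sets $\{x\in C:p(x)\le r\}$, $r\in\mathbb R$, are weakly compact and $F$ is admissible on $D=C\cap K$. Suppose that $M,B\ge0$ satisfy*
$$|\langle\ell,x-x_0\rangle|\le M,\qquad\langle v-v_0,x-x_0\rangle\ge-B\qquad\forall x\in D,\ v\in F(x).$$
*Let $0<\sigma<\delta$, $0<\eta\le1$ and $c=\max\{2\sigma,\varepsilon+4B+4\}$. Then there are $x\in D$ and $v\in F(x)$ such that:*

(a) *$\langle v-v_0,x-x_0\rangle\le(\sqrt\varepsilon-\sqrt\sigma)_+^2+\eta$;*

(b) *$p(x)\le c$, and $\langle v-v_0,x-z\rangle\le p(z)+1$ for all $z\in D$;*

(c) *if $x\in\operatorname{int}C$, then $(x,v)$ is a dual δ-pair.*

**Proof.** Define $m(t)=0$ for $0\le t\le\sigma$ and $m(t)=1-\sigma/t$ for $t>\sigma$. For all $t\ge0$,
$$(1-m(t))\,t\le\sigma,\qquad m(t)(\varepsilon-t)\le(\sqrt\varepsilon-\sqrt\sigma)_+^2.\tag{3}$$
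The second inequality is nontrivial only for $\sigma<t<\varepsilon$. There its left side equals $\varepsilon+\sigma-t-\varepsilon\sigma/t\le\varepsilon+\sigma-2\sqrt{\varepsilon\sigma}$. The function $\theta(t)=\int_0^tm(s)\,ds$ is convex, nondecreasing and continuously differentiable, and tends to $+\infty$.

Put $M_1=M+|\varphi^*(u_0)-\varphi^*(-v_0)-\langle\ell,x_0\rangle|$, and choose $\lambda\in(0,1/2]$ with
$$2\lambda M\le\eta,\qquad\sigma+\lambda(c+M_1)<\delta.\tag{4}$$
We apply Lemma 2.1 to
$$\psi(z)=(1-\lambda)\,\theta(p(z))+\langle\lambda\ell-v_0,z\rangle .$$
Every point $z$ of the corresponding set $S$ satisfies $\theta(p(z))\le\theta(\varepsilon)+2(B+\lambda M)$. Hence $p$ is bounded on $S$, and the compactness hypothesis holds. Let $(x,v)$ be given by the lemma, and define $u\in X^*$ by
$$-v=(1-\lambda)u+\lambda u_0,\quad\text{equivalently}\quad v-v_0=-(1-\lambda)(u+v_0)-\lambda\ell.\tag{5}$$
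The conclusion of the lemma becomes
$$\langle u+v_0,z-x\rangle\le\theta(p(z))-\theta(p(x))\quad\forall z\in D.$$

Let $z\in K$ be such that $x+s(z-x)\in C$ for all small $s>0$. Since $p$ is convex and $\theta$ is nondecreasing, for these $s$ we have
$$s\langle u+v_0,z-x\rangle\le\theta\big(p(x)+s(p(z)-p(x))\big)-\theta(p(x)).$$
Divide by $s$ and let $s\downarrow0$. With $\mu=m(p(x))\in[0,1)$, we obtain
$$\langle u+v_0,z-x\rangle\le\mu\,(p(z)-p(x)).\tag{6}$$
This holds for all $z\in D$, and for all $z\in K$ when $x\in\operatorname{int}C$. From (4)–(6),
$$\langle v-v_0,x-z\rangle\le(1-\lambda)\mu\,(p(z)-p(x))+\eta\quad\forall z\in D.\tag{7}$$

Taking $z=x_0$ in (7) and using (3) gives (a). The second part of (b) follows from (7) and $p\ge0$. If $p(x)>\max\{2\sigma,\varepsilon\}$, then $(1-\lambda)\mu\ge1/4$, and (7) with $z=x_0$ yields $-B\le(\varepsilon-p(x))/4+1$. Hence $p(x)\le c$ in all cases.

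Finally, let $x\in\operatorname{int}C$. By (6) and (3),
$$\varphi(x)+\varphi^*(u)-\langle u,x\rangle=\sup_{z\in K}\{\langle u+v_0,z-x\rangle+p(x)-p(z)\}\le(1-\mu)p(x)\le\sigma .$$
In particular $u\in\operatorname{dom}\varphi^*$. Moreover,
$$\varphi(x)+\varphi^*(u_0)-\langle u_0,x\rangle=p(x)+\varphi^*(u_0)-\varphi^*(-v_0)-\langle\ell,x\rangle\le c+M_1 .$$
By (R) and (5), $h(-v)=\varphi^*(-v)\le(1-\lambda)\varphi^*(u)+\lambda\varphi^*(u_0)$. Therefore
$$\varphi(x)+h(-v)+\langle v,x\rangle\le(1-\lambda)\sigma+\lambda(c+M_1)<\delta .$$
The inequality is strict, so some $y^*$ satisfies (2) with $\delta$ in place of $\varepsilon$. □

Our first duality theorem does not require monotonicity.

**Theorem 3.3.** *Assume* (R), *and let $(x_0,v_0)$ be a primal ε-pair, $\varepsilon\ge0$. Let $C$ be a closed convex neighbourhood of $x_0$ such that $C\cap\operatorname{cl}K$ is weakly compact and $F$ is admissible on $C\cap K$. Suppose that $\langle v-v_0,x-x_0\rangle$ is bounded below for $x\in C\cap K$, $v\in F(x)$, and that for some $\beta>0$*
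$$\langle v-v_0,x-x_0\rangle\ge\beta\quad\forall x\in K\cap\operatorname{bd}C,\ v\in F(x).\tag{8}$$
*Then, for every*
$$\delta>(\sqrt\varepsilon-\sqrt\beta)_+^2,$$
*there is a dual δ-pair $(x,v)$ with $x\in C$ and $\langle v-v_0,x-x_0\rangle<\beta$. In particular, if $\varepsilon>0$, then $(\mathrm{DVI})^\Phi_\varepsilon$ is solvable.*

**Proof.** Choose $\sigma$ with $(\sqrt\varepsilon-\sqrt\beta)_+^2<\sigma<\delta$. Then $(\sqrt\varepsilon-\sqrt\sigma)_+^2+\eta<\beta$ for some $\eta\in(0,1]$. Weak compactness of $C\cap\operatorname{cl}K$ gives the compactness hypothesis of Proposition 3.2 and the bound $M$. By (a), the resulting pair satisfies $\langle v-v_0,x-x_0\rangle<\beta$. By (8), $x\in\operatorname{int}C$, so (c) applies. □

In a reflexive Banach space, every closed ball around $x_0$ meets the compactness requirement. To obtain necessary conditions on $F$, we use the following test functions.

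**Lemma 3.4.** *Let $(x_0,v_0)\in G(F)$ and $d\in X\setminus\{0\}$. Define $\Psi:X\times\mathbb R\to\overline{\mathbb R}$ by*
$$\Psi(x,y)=\begin{cases}-\langle v_0,x\rangle-2\sqrt{ty},&x=x_0+td,\ t\ge0,\ y\ge0,\\+\infty,&\text{otherwise.}\end{cases}$$
*Then $\Psi$ is a perturbation function satisfying* (Q), *and $(x_0,v_0)$ is a primal 0-pair for it. For any $\delta\ge0$, every dual δ-pair $(x,v)$ satisfies $x\in x_0+\mathbb R_+d$ and $\langle v-v_0,d\rangle>0$.*

**Proof.** The function $\Psi$ is convex and continuous on its closed convex domain. Also, $\Psi(\cdot,0)+\langle v_0,\cdot\rangle$ is the indicator function of $x_0+\mathbb R_+d$, so $(x_0,v_0)$ is a primal 0-pair. With $a=\langle u+v_0,d\rangle$,
$$\Psi^*(u,s)=\langle u+v_0,x_0\rangle+\sup_{t,y\ge0}\{at+sy+2\sqrt{ty}\}.$$
The supremum is $0$ if $a<0$ and $s\le1/a$, and $+\infty$ otherwise. Thus $\operatorname{dom}h$ is the open half-space $\{u:\langle u+v_0,d\rangle<0\}$, on which $h(u)=\langle u+v_0,x_0\rangle$. This proves (Q), and the last assertion follows from (2). □

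For this function, $-v_0\in\operatorname{dom}\varphi^*\setminus\operatorname{dom}h$. By Lemma 3.1, (R) is therefore strictly weaker than the regularity conditions of [3].

**Theorem 3.5.** *Let $F:X\rightrightarrows X^*$ be monotone and satisfy* (F1) *on $X$. The following statements are equivalent.*

(i) *$F$ has no flat ray.*

(ii) *For every $Y$ and every perturbation function $\Phi$ satisfying* (Q), *if $(\mathrm{VI})^\Phi_\varepsilon$ is solvable for some $\varepsilon\ge0$, then $(\mathrm{DVI})^\Phi_\delta$ is solvable for all $\delta>0$.*

(iii) *For every $Y$, every perturbation function $\Phi$ satisfying* (Q) *and every $\varepsilon>0$, $(\mathrm{VI})^\Phi_\varepsilon$ is solvable if and only if $(\mathrm{DVI})^\Phi_\varepsilon$ is solvable.*

*If $X$ is finite dimensional,* (ii) *and* (iii) *concern all perturbation functions.*

**Proof.** (i)⇒(ii). Let $(x_0,v_0)$ be a primal ε-pair, and suppose that there is no dual δ-pair for some $\delta>0$. Take $u_0$ from (Q) and write $\operatorname{aff}\operatorname{dom}h=u_0+W$. Let $e_1,\dots,e_k$ be a basis of a complement of $W$ in $X^*$. Put
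$$N(x)=|\langle\ell,x\rangle|+\sum_{j=1}^k|\langle e_j,x\rangle|,\qquad C_n=\{x:N(x-x_0)\le n\}\quad(n\ge1).$$

We first check that each weakly closed set $T=\{x\in C_n:p(x)\le r\}$ is weakly compact. There are $\rho\in\mathbb R$ and a neighbourhood $V$ of $0$ in $W$ with $\varphi^*\le h\le\rho$ on $u_0+V$. For $x\in T$ and $w\in V$, the Young–Fenchel inequality gives
$$\langle w,x\rangle\le\varphi(x)+\rho-\langle u_0,x\rangle\le r+\rho-\varphi^*(-v_0)-\langle\ell,x\rangle .$$
The functionals $\ell,e_1,\dots,e_k$ are bounded on $T$. Hence the elements of $T$ are uniformly bounded above on $V+\{\sum_j a_je_j:|a_j|\le1\}$. This set is a neighbourhood of $0$ in $X^*$, because $W$ is closed and of finite codimension. By the Alaoglu–Bourbaki theorem, $T$ is weakly compact.

Apply Proposition 3.2 with $C=C_n$, $M=n$, $B=0$, $\sigma=\delta/2$ and $\eta=1$, and call the resulting pair $(x_n,v_n)$. The constant $c\ge\varepsilon$ does not depend on $n$. By (c), $x_n\notin\operatorname{int}C_n$, so $d_n=(x_n-x_0)/n$ satisfies $N(d_n)=1$. By (b) and convexity,
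$$p(x_0+td_n)\le c\quad\text{for }0\le t\le n.$$
The points $x_0+d_n$ thus lie in the weakly compact set $\{x\in C_1:p(x)\le c\}$. A subnet of $(d_n)$ converges weakly to some $d$. Since $N$ is weakly continuous, $N(d)=1$, so $d\ne0$.

Fix $t>0$, and let $z=x_0+td$ and $w\in F(z)$. Lower semicontinuity gives $p(z)\le c$, and $z\in C_n$ for $n\ge t$. For such $n$, monotonicity and (b) yield
$$\langle w-v_0,nd_n-td\rangle=\langle w-v_0,x_n-z\rangle\le\langle v_n-v_0,x_n-z\rangle\le c+1 .$$
Dividing by $n$ and passing to the limit along the subnet, we get $\langle w-v_0,d\rangle\le0$. Monotonicity gives the reverse inequality. Hence the ray starting at $x_0+d$ in the direction $d$ is flat, contrary to (i).

(ii)⇒(iii). This is immediate, since every dual ε-pair is a primal ε-pair.

(iii)⇒(i). Suppose that $x_0+\mathbb R_+d$ is flat, and take $v_0\in F(x_0)$. For the function $\Psi$ of Lemma 3.4, the primal problem is solvable for every tolerance and the dual problem for none.

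The final assertion is Lemma 3.1(1). □

**Remark 3.6.** Condition (i) requires neither strict monotonicity nor coercivity. For a continuous nondecreasing function on $\mathbb R$, it says only that the function is not constant on a half-line.

## 4. Particular cases

### 4.1. The finite dimensional case

Let $X=\mathbb R^n$, while $Y$ remains arbitrary. By Lemma 3.1, no condition on the perturbation function is needed. We can also dispense with the convexity of the neighbourhood in Theorem 3.3.

**Theorem 4.1.** *Let $\Phi$ be any perturbation function on $\mathbb R^n\times Y$. Let $F$ be upper semicontinuous on $\operatorname{cl}K$, with nonempty convex compact values there. Let $\varepsilon>0$, let $(x_0,v_0)$ be a primal ε-pair, and let $Z_0$ be the connected component of $x_0$ in*
$$Z=\{x\in\operatorname{cl}K:\ \langle v-v_0,x-x_0\rangle\le0\text{ for some }v\in F(x)\}.$$
*If $Z_0$ is bounded, then $(\mathrm{DVI})^\Phi_\varepsilon$ is solvable. More precisely, for every open set $U\supseteq Z_0$ there is a dual ε-pair $(x,v)$ with $x\in U$.*

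**Proof.** We may assume that $U$ is bounded. The set $Z$ is closed, so $Z'=Z\cap\operatorname{cl}U$ is compact, and $Z_0$ is a component of $Z'$. In a compact Hausdorff space, a component is the intersection of the clopen sets containing it. Hence some relatively clopen $Z_1\subseteq Z'$ satisfies $Z_0\subseteq Z_1\subseteq U$.

The set $Z_1$ is compact, and $Z\setminus Z_1=(Z'\setminus Z_1)\cup(Z\setminus U)$ is closed. For small $r>0$, the open set $\Omega=\{x:\operatorname{dist}(x,Z_1)<r\}$ therefore satisfies $\Omega\subseteq U$ and $Z\cap\operatorname{bd}\Omega=\emptyset$. The graph of $F$ over $\operatorname{cl}K\cap\operatorname{bd}\Omega$ is compact, so $\langle v-v_0,x-x_0\rangle\ge\beta$ on it for some $\beta>0$.

Let $H(x)=v_0+\kappa(x-x_0)$, where $\kappa\operatorname{dist}(x_0,\mathbb R^n\setminus\Omega)^2\ge\beta$. For $x\in\operatorname{cl}K$ define
$$\widetilde F(x)=\begin{cases}F(x),&x\in\Omega,\\\operatorname{conv}(F(x)\cup\{H(x)\}),&x\in\operatorname{bd}\Omega,\\\{H(x)\},&x\notin\operatorname{cl}\Omega.\end{cases}$$
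This operator is upper semicontinuous with nonempty convex compact values, and so is bounded on compact sets. It satisfies $\langle v-v_0,x-x_0\rangle\ge\beta$ whenever $x\notin\Omega$ and $v\in\widetilde F(x)$.

Apply Theorem 3.3 to $\widetilde F$ and a closed ball containing $\Omega$. We obtain a dual ε-pair $(x,v)$ for $\widetilde F$ with $\langle v-v_0,x-x_0\rangle<\beta$. Thus $x\in\Omega$ and $v\in F(x)$. □

This gives two characterizations in which monotonicity is not assumed in advance.

**Corollary 4.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous.*

(a) *The dual ε-pairs are dense in the set of primal ε-pairs, for all perturbation functions and all $\varepsilon>0$, if and only if $\langle F(x)-F(x'),x-x'\rangle>0$ whenever $x\neq x'$.*

(b) *Let $F(x)=Tx+b$ be affine. The primal and dual problems are simultaneously solvable, for all perturbation functions and all $\varepsilon>0$, if and only if $\langle Td,d\rangle>0$ for all $d\ne0$.*

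**Proof.** In both cases the stated inequality gives $Z=\{x_0\}$, so sufficiency follows from Theorem 4.1.

For necessity in (a), suppose that $g(t)=\langle F(x+td),d\rangle$ satisfies $g(1)\le g(0)$ for some $x$ and $d\ne0$. Then $g$ attains its maximum over $[0,1]$ at some $t_0<1$. Apply Lemma 3.4 at $x_0=x+t_0d$. The first component of any dual pair has the form $x+td$ with $t>1$, so density fails at $(x_0,F(x_0))$.

For necessity in (b), apply Lemma 3.4 to a direction $d\neq0$ with $\langle Td,d\rangle\le0$. There is then no dual pair. □

### 4.2. Composition with a linear operator

Let $f:\mathbb R^m\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $A:\mathbb R^n\to\mathbb R^m$ be linear with $A^{-1}(\operatorname{dom}f)\ne\emptyset$. For $\Phi(x,y)=f(Ax+y)$, the value $\Phi^*(x^*,y^*)$ is $f^*(y^*)$ if $x^*=A^*y^*$, and $+\infty$ otherwise. We obtain the problems of [2]:

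$$\begin{array}{ll}(\mathrm{VI})^{f,A}_\varepsilon&\text{Find }\bar x\text{ and }v\in F(\bar x)\text{ with }\langle v,x-\bar x\rangle\ge f(A\bar x)-f(Ax)-\varepsilon\quad\forall x,\\[3pt](\mathrm{DVI})^{f,A}_\varepsilon&\text{Find }\bar y\text{ and }w\in A(F^{-1}(-A^*\bar y))\text{ with }\langle w,y-\bar y\rangle\le f^*(y)-f^*(\bar y)+\varepsilon\quad\forall y.\end{array}$$

**Corollary 4.3.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone and upper semicontinuous with nonempty convex compact values. These two problems are simultaneously solvable, for all $m,f,A$ as above and all $\varepsilon>0$, if and only if $F$ has no flat ray.*

**Proof.** Sufficiency follows from Theorem 3.5. If $F$ has a flat ray, take the corresponding function $f=\Psi$ of Lemma 3.4 on $\mathbb R^{n+1}$, and $Ax=(x,0)$. The problems become $(\mathrm{VI})^\Psi_\varepsilon$ and $(\mathrm{DVI})^\Psi_\varepsilon$, and only the first is solvable. □

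**Example 4.4.** Let $F(x)=x$ on $\mathbb R$ and $Ax=(x,0)$. Let $f(x,y)=-2\sqrt{xy}$ on $\mathbb R^2_+$, and $f=+\infty$ elsewhere. Then $\operatorname{dom}h=(-\infty,0)$ and $\operatorname{dom}\varphi^*=(-\infty,0]$, so no regularity condition of [2,3] holds. The exact primal solution $0$ belongs to no dual pair, whatever the tolerance. Nevertheless, $\bar y=(-t,-1/t)$ and $w=(t,0)$ solve $(\mathrm{DVI})^{f,A}_\varepsilon$ for $0<t\le\sqrt\varepsilon$. Moving the primal solution is thus essential.

## 5. Sharpness of the results

**Example 5.1** (The threshold in Theorem 3.3). Let $g$ be the conjugate of the exponential function, so that $g(0)=0$. For a proper, convex and lower semicontinuous $\varphi$, put $\Phi(x,y)=\varphi(x)+g(y)$. Then $\Phi^*(u,s)=\varphi^*(u)+e^s$ and $h=\varphi^*$, so (R) holds. By (2) and the Young–Fenchel inequality, $(\mathrm{DVI})^\Phi_0$ is unsolvable for every $F$. Hence the tolerance $0$ must be excluded from our duality statements. This also settles optimality when $\beta\ge\varepsilon$.

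Now let $0<\beta<\varepsilon$, and put $L=\sqrt\varepsilon$, $a=\sqrt\varepsilon-\sqrt\beta$ and $b=a^2/(2L)$. On $X=\mathbb R$, take $\Phi$ as above with $\varphi(x)=L\max\{-x,0\}$, and the continuous function
$$F(x)=\begin{cases}2L,&x\le b,\\a^2/x,&b\le x\le a,\\x,&x\ge a.\end{cases}$$
The conjugate $\varphi^*$ is the indicator function of $[-L,0]$, so $(L,L)$ is a primal ε-pair. The hypotheses of Theorem 3.3 hold with $C=[L-\sqrt\beta,L+\sqrt\beta]$.

Any dual δ-pair has $F(x)\le L$, hence $x>b$. Relation (2) then gives $\delta\ge xF(x)+e^s>a^2$ for some $s\in\mathbb R$. Thus $(\mathrm{DVI})^\Phi_\delta$ is solvable exactly when $\delta>(\sqrt\varepsilon-\sqrt\beta)^2$.

**Example 5.2** (Infinite dimensions). Let $X=\ell^2$, $Y=\mathbb R$, and let $F:X\to X$ be any single-valued operator, for instance the identity. With $a=(4^{-j})_{j\ge1}$ and $b=(2^{-j})_{j\ge1}$, define
$$\Phi(x,y)=\begin{cases}-\langle F(0)+b,x\rangle,&x\ge0,\ \langle a,x\rangle\le y,\\+\infty,&\text{otherwise.}\end{cases}$$
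Here $K=\{0\}$, and $(0,F(0))$ is a primal 0-pair. Taking $y=1$ and $x$ equal to $4^j$ times the $j$-th unit vector gives $\Phi^*(-F(0),s)\ge2^j+s$ for all $j$. The dual problem is therefore unsolvable for every tolerance. Hence (R) and (Q) cannot be deleted from Theorems 3.3 and 3.5.
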